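# THE ARITHMETIC COST OF GRADIENT CONSISTENT SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke, Hoheisel and Kanzow (2013) showed that smoothing each kink of a composite function separately is gradient consistent under a sign or rank condition. Such a smoothing can be as cheap to evaluate as the function itself. We prove that, without conditions of this kind, no construction is that cheap. For functions of $n$ variables built from $N$ additions, multiplications and plus functions, with $N$ at least a fixed multiple of $n$, the worst-case cost of evaluating the best gradient consistent smoothing is $\Theta(nN)$. Cost counts the arithmetic operations, square roots and comparisons of a deterministic algorithm, which may be tailored to the function and to the smoothing parameter. The lower bound needs no oracle restriction and no unproved hypothesis, and it also holds for computing the gradient to a fixed accuracy. The construction behind the upper bound applies to all nested compositions of finite max-functions and real analytic mappings.

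**Key Words:** Smoothing method, gradient consistency, algebraic computation tree, lower bound, ReLU network

**Mathematics Subject Classification (2020):** 49J52, 90C26, 90C60, 68Q17

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

with a locally Lipschitz objective. A smoothing method works with continuously differentiable approximations $s_f(\cdot,\mu)$ of $f$ and lets $\mu$ tend to zero. Two things are asked of these approximations. They should be *gradient consistent*, so that limits of their critical points are Clarke stationary for (1). They should also be about as cheap to evaluate as $f$.

Either demand alone is easy to meet. Convolution with a mollifier is gradient consistent [20, Theorem 9.67], but it is an $n$-dimensional integral. Replacing each plus function in a formula for $f$ by an approximation of Chen and Mangasarian [7] is cheap. Chen [8, Theorem 1 (i)] stated that this replacement is gradient consistent for $f(x)=g((H(x))_+)$ with smooth $g$ and $H$. Burke, Hoheisel and Kanzow [6] found a gap in the proof. They established the statement, for general finite max-functions, when $\nabla g\ge0$ or $H'$ has full row rank, and they conjectured that the plus function needs neither condition. The short Example 3.2 shows that some condition is needed. This leaves the question behind the conjecture: does *any* construction meet both demands without a qualification condition?

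We answer this question for deterministic algorithms that use arithmetic operations, square roots and comparisons at unit cost. For $n\ge5$ and $N$ at least a fixed multiple of $n$, we give an explicit function of $n$ variables, built from at most $N$ additions, multiplications and plus functions, such that every gradient consistent smoothing costs at least $cnN$ operations per evaluation for all small $\mu$ (Theorem 5.5). Here $c>0$ is an absolute constant. In particular, the cost can be quadratic in the length of the formula. Conversely, every such function has a gradient consistent smoothing of cost $O(nN)$ (Theorem 4.2).

This contrasts with differentiation. A gradient costs only a constant multiple of a function evaluation [2]. So does an element of a conservative field [4], and, with probability one, a single Clarke subgradient of a function in our class [15].

The lower bounds for smoothing that we know of concern black-box access to $f$. Following Kornowski and Shamir [17], Jordan et al. [14] proved that a deterministic smoothing of general Lipschitz functions, with polynomially bounded curvature and preserving approximate stationarity, cannot use a dimension-free number of oracle calls. Kornowski [16] showed that it needs exponentially many. These bounds do not apply once the formula is known. Indeed, [14] avoids them by smoothing each kink in networks where every kink has a bias variable of its own. Other positive results assume convex composite structure [5], or replace the Clarke subdifferential by a conservative field [22]. In our lower bound, the algorithm knows $f$ completely and any amount of preprocessing is free.

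The proof starts from Ben-Or's method of counting connected components [3]. That method does not apply directly, because the regions to be counted may be joined by thin passages. We cut these passages with a polynomial of low degree, which we obtain from the extension theorem of Ohsawa and Takegoshi [19].

Section 2 collects the cited tools, and Section 3 defines smoothing functions and their cost. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 discusses the scope of both.

We write $t_+=\max\{t,0\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\langle w\rangle:=1+\|w\|$. Lebesgue measure is denoted by $\operatorname{vol}$, the boundary of a set by $\operatorname{bd}$, and the $i$-th unit vector by $e_i$.

## 2 Preliminaries

For a locally Lipschitz function $f$, the *Clarke subdifferential* $\bar\partial f(\bar x)$ is the convex hull of all limits of gradients $\nabla f(x^k)$ with $x^k\to\bar x$. It is compact, and its elements are bounded in norm by any local Lipschitz constant [9].

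We use four standard facts from algebra.

* **(A1)** A system of $k$ polynomial equations in $k$ unknowns has at most as many solutions with nonsingular Jacobian as the product of the degrees [1, Chapter 4].
* **(A2)** If a polynomial system $F=0$ has finitely many complex solutions, the eigenvalues of multiplication by a polynomial $J$ on $\mathbb C[\xi]/(F)$ are the values of $J$ at these solutions [10, Chapter 2].
* **(A3)** The critical values of a polynomial map $\mathbb C^m\to\mathbb C^m$ lie in the zero set of a nonzero polynomial (the algebraic Sard theorem).
* **(A4)** The ring of germs of real analytic functions at a point of $\mathbb R^n$ is Noetherian, and a strictly decreasing chain of prime ideals in it has at most $n+1$ members [21].

Next, let $U$ be a Stein manifold, for instance a smooth affine complex variety, and let $\pi:U\to\mathbb C^d$ be locally biholomorphic. Integrals over $U$ refer to the pull-back of Lebesgue measure. For $z\in U$, let $\delta(z)$ be the largest $r\le1$ such that $\pi$ has a holomorphic section through $z$ over the open ball of radius $r$ about $\pi(z)$.

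**Theorem 2.1** (Oka; Ohsawa and Takegoshi)**.**

*a) The function $-\log\delta$ is continuous and plurisubharmonic.*

*b) Let $\psi$ be continuous and plurisubharmonic on $U$, and let $Y=\{\pi_d=a\}$ with $a\in\mathbb C$. Every holomorphic function $g$ on $Y$ with $\int_Y|g|^2e^{-\psi}<\infty$ has a holomorphic extension $h$ to $U$ with*

$$\int_U\frac{|h|^2e^{-\psi}}{(1+|\pi_d-a|^2)^2}\le C_*\int_Y|g|^2e^{-\psi},$$

*where $C_*$ is an absolute constant. For $d=1$, the integral over $Y$ is a sum.*

For a), see [13, Chapter 2]. Part b) is the Stein manifold version of the theorem in [19], with forms of top degree identified with functions by means of $\pi$. Given $z\in U$, start with the indicator function of $z$ on its fiber and apply b) once for each coordinate. This gives a holomorphic $h$ on $U$ with

$$h(z)=1,\qquad \int_U|h|^2e^{-\psi}\prod_{i=1}^d\big(1+|\pi_i-\pi_i(z)|^2\big)^{-2}\le C_*^d\,e^{-\psi(z)}. \tag{2}$$

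## 3 Smoothing functions and their cost

The following notions are those of [6, 8].

**Definition 3.1** (Gradient consistency)**.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. A* smoothing function *for $f$ is a family of continuously differentiable functions $s_f(\cdot,\mu)$, $\mu>0$, that converges to $f$ uniformly on bounded sets as $\mu\downarrow0$. It is* gradient consistent *if*

$$\operatorname*{Lim\,sup}_{x\to\bar x,\ \mu\downarrow0}\nabla_xs_f(x,\mu)\subset\bar\partial f(\bar x)\qquad\forall\bar x\in\mathbb R^n. \tag{3}$$

The left-hand side of (3) is the set of all limits of $\nabla_xs_f(x^k,\mu_k)$ with $x^k\to\bar x$ and $\mu_k\downarrow0$. By [6, Lemma 3.1], (3) holds if and only if the convex hull of this set equals $\bar\partial f(\bar x)$.

**Example 3.2** (Smoothing each kink separately)**.** Let $\phi(t,\mu)=\int(t-\mu s)_+\rho(s)\,ds$, where $\rho$ is a symmetric density with finite first moment and distribution function $\Phi$. The function $f(x)=(2x)_+-2x_+$ vanishes identically. The derivative of $\phi(2x,\mu)-2\phi(x,\mu)$ at $x=t\mu$ is $2(\Phi(2t)-\Phi(t))$. This is positive for some $t$, because $\sum_{j\in\mathbb Z}(\Phi(2^{j+1})-\Phi(2^j))=\frac12$. Hence (3) fails at $0$ for every such density, and so does the conjecture in [6, Section 5].

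Condition (3) speaks only of convergent sequences of gradients, but it also excludes unbounded ones.

**Lemma 3.3.** *If $s_f$ is gradient consistent, $x^k\to\bar x$ and $\mu_k\downarrow0$, then the distance from $\nabla_xs_f(x^k,\mu_k)$ to $\bar\partial f(\bar x)$ tends to zero.*

*Proof.* It suffices to show that these gradients are bounded. Put $s_k=s_f(\cdot,\mu_k)$. On the closed unit ball about $\bar x$, let $K$ be a Lipschitz constant of $f$, let $\varepsilon_k=\max|s_k-f|$, and let $p^k$ minimize $s_k+(K+1)\|\cdot-\bar x\|$. Then $\|p^k-\bar x\|\le2\varepsilon_k\to0$, and so $\|\nabla s_k(p^k)\|\le K+1$ for large $k$. If $\|\nabla s_k(x^k)\|>K+2$ infinitely often, the segments $[p^k,x^k]$ contain points where the gradient has norm $K+2$. By (3), $\bar\partial f(\bar x)$ then contains a vector of norm $K+2$, which is impossible. □

**Definition 3.4** (Programs and algorithms)**.**

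*a) A* program *is a list of instructions, each applying $+$, $-$, $\times$ or $(\cdot)_+$ to variables, real constants or earlier results. It represents the function given by its last result. Its* length *is the number of variables plus the number of instructions.*

*b) An* algorithm *is an algebraic computation tree [3]. Each node either applies $+$, $-$, $\times$, $/$ or $\sqrt{\ \cdot\ }$ to inputs, real constants or earlier results, or branches three ways on the sign of such a quantity. Each leaf names some of these quantities as the output. The* cost *is the depth of the tree.*

Programs can express $\max$, $\min$ and $|\cdot|$, and a program of length $N$ can be evaluated at cost $O(N)$. When we speak of the cost of $s_f(\cdot,\mu)$, the tree and its constants may depend on $f$ and $\mu$ in any way. For example, replacing each $t_+$ by

$$\tfrac12\big(t+\sqrt{t^2+4\mu^2}\big) \tag{4}$$

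gives a smoothing function of cost $O(N)$, with error $O(\mu)$ on bounded sets. Reverse differentiation [2] computes the gradient of a sequence of $T$ differentiable operations in $n$ variables with $O(T+n)$ further operations.

## 4 Smoothing via shifted evaluations

In this section, $f=z_{r+1}$ is given by a recursion

$$z_j=H_j(x,u_1,\dots,u_{j-1})\quad(j=1,\dots,r+1),\qquad u_j=(z_j)_+\quad(j=1,\dots,r), \tag{5}$$

where each $H_j$ is real analytic on its whole space. This covers all programs. It also covers all nested compositions of analytic mappings and finite max-functions, since a finite max-function is an affine function plus a sum of plus functions of affine arguments.

As in Griewank [12], we describe the smooth pieces of $f$ by signatures. For $\sigma\in\{0,1\}^r$, replacing $u_j=(z_j)_+$ by $u_j=\sigma_jz_j$ in (5) gives analytic functions $z_j^\sigma$ and $f^\sigma=z^\sigma_{r+1}$. Note that $z_j^\sigma$ depends only on $\sigma_1,\dots,\sigma_{j-1}$.

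We read off signatures at $n+1$ shifted points. The shifts imitate lexicographic differentiation [18]. Let $t_0=\mu$ and $t_{i+1}=\exp(-1/t_i)$, and put

$$h_k=t_{k(n+1)}\quad(0\le k\le n+1),\qquad b^k=\big(t_{(k-1)(n+1)+i}\big)_{i=1}^n\quad(1\le k\le n+1).$$

As $\mu\downarrow0$, each entry of the list $h_{k-1},b^k_1,\dots,b^k_n,h_k$ becomes smaller than every power of its predecessor.

For $x\in\mathbb R^n$, define $\sigma=\sigma^k(x)$ successively for $j=1,\dots,r$. If $z_j^\sigma(b^1)=0$, call $j$ *void* and set $\sigma_j=0$. Otherwise, set $\sigma_j=1$ if $z_j^\sigma(x+b^k)>0$ and $\sigma_j=0$ if not.

Fix two piecewise polynomial $C^1$ functions. The cutoff $\zeta:\mathbb R\to[0,1]$ vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. The function $\kappa:\mathbb R\to[-2,2]$ is the identity on $[-1,1]$ and satisfies $0\le\kappa'\le1$. Let $S_{n+2}$ be obtained from (5) by the replacement (4), with parameter $h_{n+1}^3$. For $k=n+1,\dots,1$ and $\sigma=\sigma^k(x)$, put

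$$\chi_k(x)=\prod_{j\text{ not void}}\zeta\Big(\frac{z_j^\sigma(x+b^k)}{h_k}\Big),\qquad S_k(x)=S_{k+1}(x)+\chi_k(x)\,h_k^2\,\kappa\Big(\frac{f^\sigma(x)-S_{k+1}(x)}{h_k^2}\Big). \tag{6}$$

To analyze this, consider sequences $x^\nu\to\bar x$ and $\mu_\nu\downarrow0$, and fix a free ultrafilter on the indices $\nu$. We drop $\nu$ from the notation. Each relation is understood to hold on a set of the ultrafilter, and limits are taken along it. A quantity is *$k$-negligible* if, for each $p\in\mathbb N$, its modulus is at most $h_k^p$.

**Lemma 4.1.** *There is $k\in\{1,\dots,n+1\}$ such that, for every analytic germ $q$ at $\bar x$,*

$$q(x)\text{ is $k$-negligible}\quad\text{or}\quad|q(x)|\ge h_{k-1}^p\text{ for some }p. \tag{7}$$

*For any such $k$, every nonzero germ $q$ satisfies $|q(x+b^k)|\ge2h_k$.*

*Proof.* The germs $q$ for which $q(x)$ is $k$-negligible form a proper ideal $I_k$. It is prime, since lower bounds $h_k^p$ and $h_k^{p'}$ for two factors give the lower bound $h_k^{p+p'}$ for their product. We have $I_0\supset\dots\supset I_{n+1}$, so (A4) gives $I_{k-1}=I_k$ for some $k$. This implies (7).

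Now let $k$ satisfy (7), and let negligible mean $k$-negligible. Put $a_0=h_{k-1}$, $a_i=b_i^k$, $y^0=x$ and $y^i=y^{i-1}+a_ie_i$. We claim, for $i=1,\dots,n$ and every germ $q$:

* if all $\partial_i^jq(y^{i-1})$, $j\ge0$, are negligible, then so is $q(y^i)$;
* otherwise, $|q(y^i)|\ge a_i^p$ for some $p$.

For the first case, (A4) gives a relation $\partial_i^lq=\sum_{j<l}c_j\partial_i^jq$ with analytic germs $c_j$. This is a linear differential equation along $[y^{i-1},y^i]$ with bounded coefficients. Gronwall's inequality bounds $|q(y^i)|$ by a constant times $\max_{j<l}|\partial_i^jq(y^{i-1})|$.

For the second case, let $j$ be minimal such that $\partial_i^jq(y^{i-1})$ is not negligible. Its modulus is at least a power of $a_{i-1}$, by (7) if $i=1$ and by induction otherwise. Taylor's formula gives

$$q(y^i)=\frac{a_i^j}{j!}\,\partial_i^jq(y^{i-1})+O(a_i^{j+1}),$$

and hence $|q(y^i)|\ge a_i^{j+1}$. The claim follows.

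If $q(y^n)$ is negligible, repeated use of the claim shows that all derivatives of $q$ are negligible at $x$. They then vanish at $\bar x$, so $q=0$. Thus a nonzero germ satisfies $|q(y^n)|\ge a_n^p\ge2h_k$. □

**Theorem 4.2.** *For every $f$ of the form (5) with real analytic $H_j$, the function $s_f(\cdot,\mu):=S_1$ is a gradient consistent smoothing function. An evaluation takes $3n+4$ passes through the recursion and $O(n(n+r))$ further operations. If $f$ is given by a program of length $N$, then $s_f(\cdot,\mu)$ and its gradient have cost $O(nN)$ for all $\mu>0$.*

*Proof.* We first check smoothness. If $z_j^\sigma(x+b^k)\ne0$ for all non-void $j$, then $\sigma^k$ is constant near $x$. Otherwise, let $j$ be the first non-void index at which this value is zero. Then $\sigma_1,\dots,\sigma_{j-1}$ are constant near $x$, and $\chi_k$ vanishes near $x$. In both cases $S_k$ is $C^1$ near $x$ if $S_{k+1}$ is.

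On bounded sets, (6) gives $S_1-f=O(h_1^2)$ and

$$S_{k+1}-f=O(h_k^3)\qquad(k=1,\dots,n+1). \tag{8}$$

Thus $s_f$ is a smoothing function.

To prove (3), take sequences as above along which $\nabla S_1(x)$ converges. Along the ultrafilter, each signature $\sigma^k(x)$ is constant. The constant sequence $0$ satisfies (7) with $k=1$, so Lemma 4.1 shows that $j$ is void exactly when $z_j^\sigma\equiv0$. Since $\nabla\chi_k=O(1/h_k)$, differentiating (6) gives

$$\nabla S_k(x)=(1-\lambda_k)\nabla S_{k+1}(x)+\lambda_k\nabla f^\sigma(x)+O(h_k),\qquad\lambda_k=\chi_k(x)\,\kappa'(\cdots)\in[0,1]. \tag{9}$$

If $\chi_k(x)>0$, induction on $j$ shows that $z_j=z_j^\sigma$ near $x+b^k$. Hence $f=f^\sigma$ near $x+b^k$, and

$$\lim\nabla f^\sigma(x)=\lim\nabla f(x+b^k)\in\bar\partial f(\bar x). \tag{10}$$

Let $k$ be as in Lemma 4.1. Then $\chi_k(x)=1$. We show by induction on $j$ that $z_j^\sigma(x)-z_j(x)$ is $k$-negligible. For $j=1$ it is zero. Suppose it holds up to $j$. If $z_j^\sigma(x)$ is negligible, then so are $\sigma_jz_j^\sigma(x)$ and $(z_j(x))_+$. If not, (7) shows that $z_j^\sigma(x)$, $z_j^\sigma(x+b^k)$ and $z_j(x)$ have the same sign. In both cases $\sigma_jz_j^\sigma(x)-(z_j(x))_+$ is negligible. As $H_{j+1}$ is locally Lipschitz, the induction continues.

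In particular, $f^\sigma(x)-f(x)$ is negligible. By (8), the argument of $\kappa$ in (6) tends to zero, so $\lambda_k=1$. By (9) and (10), the distance from $\nabla S_k(x)$ to $\bar\partial f(\bar x)$ tends to zero. Since this set is convex, (9) and (10) pass the same property on to $S_{k-1},\dots,S_1$. This proves (3).

Each stage needs passes at $b^1$, $x+b^k$ and $x$, and $S_{n+2}$ needs one more. Reverse differentiation gives the gradient. □

## 5 The lower bound

Let $d\ge2$ and $L\ge1$ be integers. Our function has the variables $x,w\in\mathbb R^d$ and $t\in\mathbb R$. With $x_0:=0$, put

$$M=\max_{0\le j\le d}x_j,\qquad M_i=\max_{0\le j\le d,\ j\ne i}x_j,\qquad y_i=M-M_i\quad(i=1,\dots,d),$$

$$Y=\sum_{i=1}^dy_i,\qquad V_0=\sum_{i=1}^dw_iy_i,\qquad V_l=\big|V_{l-1}-2^{L-l}Y\big|\quad(l=1,\dots,L),$$

and

$$f(x,w,t)=2d\Big(M-\min\big\{Y,\ t\,(2V_L-Y)_+\big\}\Big)-\sum_{i=1}^dx_i. \tag{11}$$

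Running maxima from the left and from the right give all $M_i$ with $O(d)$ instructions. Hence $f$ has a program of length $O(d+L)$. The recursion for $V_l$ is a homogeneous form of the sawtooth construction in [23]. It is run only once, because at most one $y_i$ is nonzero. The idea is that a smoothing must in effect run it for all $d$ indices.

Let $\Omega=[0,2^L]^d$, and let $\tau(a)$ be the distance from $a\in\mathbb R$ to the odd integers. The set

$$\mathcal B=\{w\in\Omega\mid\tau(w_i)\le\tfrac12\ \text{for all }i\}$$

consists of $2^{(L-1)d}$ disjoint unit cubes, which we call *boxes*. Let $\mathcal E$ be the set of $w$ in the interior of $\Omega$ with $\tau(w_i)>\frac12$ for one index $i$ and $\tau(w_j)<\frac12$ for all $j\neq i$. For $t>0$, let $\mathcal E_t\subset\mathcal E$ be the subset where $\tau(w_i)>\frac12+\frac1t$.

**Lemma 5.1.** *Let $t>0$.*

*a) If $w\in\mathcal B$, then $f(x,w,t)=2dM-\sum_jx_j\ge\|x\|_\infty$, and $f(0,w,t)=0$.*

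*b) If $w\in\mathcal E_t$ has exceptional index $i$, then $f(x,w',t')=2dM_i-\sum_jx_j$ for all $x$ and all $(w',t')$ near $(w,t)$. In particular, $\partial f/\partial x_i=-1$ there.*

*c) An open ball of radius $r\le1$ centered on the boundary of a box meets $\mathcal E$ in a set of volume at least $(r/2d)^d$.*

*Proof.* If $Y=0$, the minimum in (11) is zero. If $y_i>0$, then $V_l/y_i\in[0,2^{L-l}]$, and for $l<L$ this quotient is congruent to $\pm w_i$ modulo $2$. Hence $V_L=\tau(w_i)y_i$. The minimum in (11) therefore equals

$$\sum_iy_i\min\{1,\ t(2\tau(w_i)-1)_+\}.$$

This gives the formulas in a) and b). The inequality follows from $2dM-\sum_jx_j\ge dM+\sum_j(-x_j)_+$.

For c), start at the center of the ball. Move one extremal coordinate out of the box and all other coordinates toward its center, each by less than $r/2d$. This fills an open cube of side $r/2d$ in $\mathcal E$. □

For $w\in\mathcal B$, a good approximation of $f(\cdot,w,t)$ must have a critical point. For $w\in\mathcal E_t$, a consistent one must not. However, $\mathcal E$ does not separate the boxes: one can leave a box through a face of codimension two. The next two results deal with this.

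Call a system $F=(F_1,\dots,F_m)$ of real polynomials in $z=(w,\xi)\in\mathbb C^d\times\mathbb C^m$ *admissible* if

* each $F_j$ equals $\xi_j^{k_j}$ plus terms of lower total degree, with $k_j\in\{5,6\}$;
* $J:=\det F_\xi$ is nonzero at all complex solutions of $F(0,\xi)=0$.

Here $F_\xi$ is the Jacobian with respect to $\xi$, so $\deg J\le5m$. Let $\pi(w,\xi)=w$. The smooth affine variety $U=\{F=0,\ J\ne0\}$ is mapped locally biholomorphically by $\pi$, so $\delta$ is defined on it. Using $F_j=0$ for the largest $|\xi_j|$, we get

$$\|\xi\|\le C_F\langle w\rangle\qquad\text{whenever }F(w,\xi)=0. \tag{12}$$

Throughout, $C_F$ denotes varying constants that may depend on $F$.

The leading monomials $\xi_j^{k_j}$ are pairwise coprime. Hence, for every $w$, the monomials $\xi^\alpha$ with $\alpha_j<k_j$ form a basis of $\mathbb C[\xi]/(F(w,\cdot))$. Reduction modulo $F$ does not raise total degrees. So the determinant $D(w)$ of multiplication by $J$ is a polynomial of degree at most $10m6^m$. By (A2), $D(w)=0$ exactly when $J$ vanishes at a solution over $w$, and thus $D(0)\neq0$. By (12), $\pi$ is a finite covering over $\{D\ne0\}$. Consequently,

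$$\delta(z)\ge\min\big\{1,\ \operatorname{dist}(\pi(z),\{D=0\})\big\}\qquad\forall z\in U. \tag{13}$$

The degree of $D$ is too large for counting. The following lemma provides a substitute of low degree. Its two kernel estimates follow Demailly's approximation of plurisubharmonic functions [11].

**Lemma 5.2.** *There is a constant $K\ge1$, depending only on $d$ and $L$, with the following property. For every admissible $F$ there is a nonnegative polynomial $P$ on $\mathbb R^{d+m}$ of degree at most $54dm$ such that*

$$K^{-1}\delta(z)^{-2}\le\frac{P(z)}{J(z)^{4d+6}}\le K\,\delta(z)^{-2d-2}$$

*for all real $z\in U$ with $\pi(z)\in\Omega$.*

*Proof.* Let $\mathcal H$ be the space of holomorphic functions $h$ on $U$ with

$$\|h\|_{\mathcal H}^2:=\int_U|h|^2\,\delta^2\,\langle w\rangle^{-4d}<\infty,$$

and let $\mathcal K(z)=\sup\{|h(z)|^2\mid\|h\|_{\mathcal H}\le1\}$. On the section through $z$ over the ball of radius $\delta(z)/2$, we have $\delta\ge\delta(z)/2$. The mean value inequality on this ball gives

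$$|h(z)|\le C_d\,\delta(z)^{-d-1}\langle w\rangle^{2d}\,\|h\|_{\mathcal H}, \tag{14}$$

where $C_d$ depends only on $d$. Conversely, let $\pi(z)\in\Omega$ and apply (2) with $\psi=-2\log\delta$. The weight $\langle w\rangle^{-4d}$ is at most the product in (2) times a constant depending on $d$ and $L$. We obtain $h$ with $h(z)=1$ and $\|h\|_{\mathcal H}^2\le K\delta(z)^2$. So, for a suitable $K=K(d,L)$,

$$K^{-1}\delta^{-2}\le\mathcal K\le K\delta^{-2d-2}\qquad\text{over }\Omega. \tag{15}$$

It remains to show that $\mathcal K$ has the asserted form.

Fix $z=(w,\xi)\in U$. By (12) and Cramer's rule, the first and second derivatives of $F_\xi(z)^{-1}F$ on the unit ball about $z$ are bounded by $\lambda:=C_F\langle w\rangle^{5m}/|J(z)|\ge1$. For $\|w'-w\|<1/(8\lambda^2)$, the map $\xi'\mapsto\xi'-F_\xi(z)^{-1}F(w',\xi')$ is a contraction of the closed ball of radius $1/(4\lambda)$ about $\xi$, and $F_\xi$ is invertible there. The fixed points form a holomorphic section. Hence

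$$\delta(z)^{-1}\le C_F\,|J(z)|^{-2}\langle w\rangle^{10m}.$$

Together with (14), this shows that for $h\in\mathcal H$ the function $g=J^{2d+2}h$ is bounded by a multiple of $\langle w\rangle^{10m(d+1)+2d}$.

Now consider the polynomial

$$\Delta(w,\xi,\xi')=\det\int_0^1F_\xi\big(w,\xi'+s(\xi-\xi')\big)\,ds,$$

of degree at most $5m$. The matrix maps $\xi-\xi'$ to $F(w,\xi)-F(w,\xi')$. So, for two solutions over the same $w$, $\Delta$ equals $0$ if $\xi\ne\xi'$ and $J$ if $\xi=\xi'$. For $D(w)\ne0$ and arbitrary $\xi$, form the classical interpolation sum

$$p(w,\xi)=\sum_{\xi':\,F(w,\xi')=0}g(w,\xi')\,\Delta(w,\xi,\xi').$$

This function is holomorphic. By (12), it is bounded by a multiple of $1+\|w\|+\|\xi\|$ raised to the power $10m(d+1)+2d+5m\le27dm$. By Riemann's extension theorem and Liouville's theorem, $p$ is a polynomial of degree at most $27dm$. We have $p=Jg=J^{2d+3}h$ on the part of $U$ over $\{D\ne0\}$, and by density on all of $U$.

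Thus $\mathcal H$ is finite-dimensional and has an orthonormal basis $p_l/J^{2d+3}$ with $\deg p_l\le27dm$. At real points, $\mathcal K=P/J^{4d+6}$ with $P=\sum_l|p_l|^2$, and (15) completes the proof. □

We call $A\subset\mathbb R^d$ an *$m$-shadow* if it is the projection of a compact, relatively open subset $Z$ of the zero set of a nonnegative polynomial $Q$ of degree at most $4$ on $\mathbb R^d\times\mathbb R^{m-1}$.

**Proposition 5.3.** *For all $d$, $L$, $m\ge2$ and $\beta>0$ there is $\varepsilon>0$ such that the following holds. If $A$ is an $m$-shadow with $\operatorname{vol}(A\cap\mathcal E)<\varepsilon$, then at most $6^m(60dm)^d$ boxes $B$ satisfy $\operatorname{vol}(A\cap B)\ge\beta$.*

*Proof. Step 1: the constants.* There is $\delta_0\in(0,1]$ such that, for every nonzero polynomial of degree at most $10m6^m$, the points of $\Omega$ within distance $\delta_0$ of its complex zero set have volume less than $\beta$. Otherwise, take counterexamples for $\delta_0\to0$, normalize their coefficients, and pass to a nonzero limit polynomial. Each point where the limit does not vanish eventually leaves the sets in question, so their volumes tend to zero, a contradiction. Put

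$$\Lambda=2K\delta_0^{-2d-2},\qquad\delta_1=(K\Lambda)^{-1/2},\qquad\varepsilon=(\delta_1/2d)^d.$$

*Step 2: passage to an admissible system.* We use a deformation of the type found in [1]. Let $A\ne\emptyset$ be as in the statement, with associated $Z$ and $Q$. A sufficiently small bounded open neighborhood $O$ of $Z$ satisfies $\operatorname{vol}(\pi(O)\cap\mathcal E)<\varepsilon$ and $Q>\theta$ on $\operatorname{bd}O$ for some $\theta>0$. Choose $\alpha>0$ so small that

$$R=\alpha\sum_{j<m}\big(\xi_j^6/6-c_j\xi_j\big)$$

satisfies $|R|<\theta/4$ on the closure of $O$ whenever all $|c_j|\le1$. With $c_m\in(\theta/2,\theta)$, let

$$F_j=\xi_j^5+\alpha^{-1}\frac{\partial Q}{\partial\xi_j}-c_j\quad(j<m),\qquad F_m=\xi_m^6+Q-c_m.$$

By (A3), we can choose the real vector $c$ in these ranges so that $F$ is admissible.

Let $X$ be the set of real solutions of $F=0$ with $(w,\xi_1,\dots,\xi_{m-1})\in O$. Every real solution has $Q<\theta$, so none lies over $\operatorname{bd}O$. Hence $X$ is compact and relatively open in the real solution set.

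For $w\in A$, minimize $Q+R$ over the slice of the closure of $O$ above $w$. At the minimizer $Q<\theta/2$. It therefore lies in $O$ and solves $F_j=0$ for $j<m$, and $F_m=0$ has a real solution $\xi_m$. Thus

$$A\subset\pi(X),\qquad\operatorname{vol}(\pi(X)\cap\mathcal E)<\varepsilon. \tag{16}$$

*Step 3: separating the boxes.* With $P$ from Lemma 5.2, let $G=\Lambda J^{4d+6}-P$. Its degree is at most $54dm$. If $\operatorname{vol}(A\cap B)\ge\beta$, then (13), (16) and the choice of $\delta_0$ give a point of $X\cap U$ over $B$ with $\delta\ge\delta_0$. At this point $G>0$.

On the other hand, $G\le0$ at every $z\in X$ over $\operatorname{bd}B$. To see this, suppose $G(z)>0$. Then $J(z)\ne0$, and $\delta(z)>\delta_1$ by Lemma 5.2. The section through $z$ over the ball of radius $\delta_1$ is unique, so it commutes with complex conjugation. It therefore maps the real ball to a connected set of real solutions, which must lie in $X$. Lemma 5.1 c) now gives $\operatorname{vol}(\pi(X)\cap\mathcal E)\ge\varepsilon$, contradicting (16).

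*Step 4: counting.* On the real part of $U$, the variables $w$ are local coordinates. The gradient of $G$ in these coordinates is

$$\Gamma=\nabla_wG-(F_\xi^{-1}F_w)^T\nabla_\xi G.$$

By Sard's theorem, $\Gamma$ has regular values $a\in\mathbb R^d$ arbitrarily close to $0$. For each box $B$ with $\operatorname{vol}(A\cap B)\ge\beta$, maximize $G-a^Tw$ over the compact set $X\cap\pi^{-1}(B)$. If $a$ is small, then $G>0$ at the maximizer. By Step 3, the maximizer lies in $U$ and over the interior of $B$. It is therefore a solution, with nonsingular Jacobian, of

$$F=0,\qquad J\,(\Gamma-a)=0.$$

This system has $m$ equations of degree at most $6$ and $d$ polynomial equations of degree at most $54dm+5m\le60dm$. Distinct boxes give distinct solutions, so (A1) gives the bound. □

We now turn this count into a bound on cost.

**Proposition 5.4.** *There are absolute constants $c_0,C_0>0$ such that, for $d\ge2$ and $L\ge C_0\log_2d$, some $t>0$ has the following property. Let $\gamma_k>0$, and let $s_k(x,w)$ be continuously differentiable in $x$. Assume that*

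*(i) for each $w\in\mathcal B$ and all large $k$, $s_k(\cdot,w)$ has a critical point in $(-1,1)^d$;*

*(ii) for each $w\in\mathcal E_t$ and all large $k$, $\|\nabla_xs_k(\cdot,w)\|_\infty\ge3\gamma_k$ on $(-1,1)^d$.*

*Here the threshold for $k$ may depend on $w$. Then, for all large $k$, every algorithm that computes $s_k$ exactly, or $\nabla_xs_k$ within $\gamma_k$ in the maximum norm, on $(-1,1)^d\times(\mathcal B\cup\mathcal E_t)$ has cost greater than $c_0dL$.*

*Proof.* Let $T=\lfloor2c_0dL\rfloor$, with $c_0$ chosen below. Suppose that algorithms of cost at most $c_0dL$ exist for infinitely many $k$, and consider only these $k$. Insert a sign test before each square root, and use the constant $0$ when the radicand vanishes. The trees then have depth at most $T$ and take roots only of positive numbers.

For a leaf $\ell$, let $O_\ell$ be the open set of inputs $(x,w)$ at which, along the path to $\ell$, all divisors are nonzero, all radicands are positive, and all tests with a strict outcome have that outcome. Tests with outcome zero are ignored. All quantities on the path are analytic on $O_\ell$.

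Call a component of $O_\ell$ *proper* if the ignored quantities vanish identically on it. All points of a proper component reach $\ell$. In the other components, the points that reach $\ell$ form a null set. Let $v_\ell$ be the output if the algorithm computes gradients, and the $x$-gradient of the output otherwise. By reverse differentiation, $v_\ell$ takes $O(T+d)$ operations. At the admitted inputs in a proper component, it is within $\gamma_k$ of $\nabla_xs_k$.

Let $A_\ell$ be the open set of all $w$ for which some $x\in(-1,1)^d$ has $(x,w)$ in a proper component of $O_\ell$ and $\|v_\ell(x,w)\|_\infty<2\gamma_k$. We claim that $A_\ell$ is an increasing union of $m$-shadows, where $m=C_1(T+d)$ and $C_1$ is an absolute positive integer.

As in [3], introduce a variable for each intermediate result. Encode each condition $u\ne0$ by $uu'=1$, and each condition $u>0$ by $u=(u')^2$ and $u'u''=1$. The operations and all the strict inequalities then become $O(T+d)$ equations of degree at most $2$. The solutions over proper components form a relatively open and closed subset of the solution set. Add one more variable and the equation of a sphere of radius $\varrho$, and let $Q$ be the sum of the squares of all equations. Dummy variables set to zero bring the number of variables other than $w$ to exactly $m-1$. Letting $\varrho\to\infty$ proves the claim.

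Take $\varepsilon$ from Proposition 5.3 for this $m$ and $\beta=3^{-T-1}$. Choose $t$ with $\operatorname{vol}(\mathcal E\setminus\mathcal E_t)<\varepsilon/2$. This choice depends only on $d$ and $L$.

Let $A^k$ be the union of the sets $A_\ell$ for the $k$-th algorithm. By (ii), each $w\in\mathcal E_t$ lies outside $A^k$ for large $k$. By Fubini's theorem, almost every $w\in\mathcal B$ has the property that, for every $k$, the input $(x,w)$ lies in a proper component for almost every $x\in(-1,1)^d$. By (i), the open set of $x\in(-1,1)^d$ with $\|\nabla_xs_k(x,w)\|_\infty<\gamma_k$ is nonempty for large $k$. So such a $w$ lies in $A^k$ for large $k$. By dominated convergence, some $k$ satisfies

$$\operatorname{vol}(A^k\cap\mathcal E)<\varepsilon,\qquad\operatorname{vol}(A^k\cap B)>\tfrac12\quad\text{for every box }B.$$

There are at most $3^T$ leaves. So, for large $\varrho$, every box meets the shadow of some leaf in volume at least $\beta$. Proposition 5.3 yields

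$$2^{(L-1)d}\le3^T6^m(60dm)^d\le2^{5m}(60dm)^d.$$

With $c_0=1/(20C_1)$ we have $m\le d(L/10+C_1)$, and therefore

$$L-1\le L/2+5C_1+\log_2\big(60d^2(L/10+C_1)\big).$$

This is false for $L\ge C_0\log_2d$ if $C_0$ is large enough. □

The main theorem follows.

**Theorem 5.5.** *There are absolute constants $c,C>0$ such that, for all $n\ge5$ and $N\ge Cn$, some program of length at most $N$ represents a function $f:\mathbb R^n\to\mathbb R$ with the following property. If $s_f$ is any gradient consistent smoothing function for $f$, then, for all sufficiently small $\mu$, every algorithm that computes $s_f(\cdot,\mu)$ has cost at least $cnN$. The same holds for every algorithm that computes its gradient within $\frac14$ in the maximum norm.*

*Proof.* Take (11) with $d=\lfloor(n-1)/2\rfloor$. If $n$ is even, add an unused variable, which we fix at $0$ below. The length is at most $C_2(d+L)$ for an absolute constant $C_2$. Put $L=\lfloor N/(2C_2)\rfloor$. If $C$ is large, the length is at most $N$, $L\ge C_0\log_2d$, and $c_0dL\ge cnN$ for an absolute $c>0$.

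Fix $t$ as in Proposition 5.4. For an arbitrary sequence $\mu_k\downarrow0$, put $s_k(x,w)=s_f((x,w,t),\mu_k)$ and $\gamma_k=\frac14$.

Let $w\in\mathcal B$. For large $k$ we have $|s_k(\cdot,w)-f(\cdot,w,t)|<\frac12$ on $[-1,1]^d$. By Lemma 5.1 a), the minimum of $s_k(\cdot,w)$ over this cube is attained in the interior. This is (i).

Let $w\in\mathcal E_t$, with exceptional index $i$. By Lemma 5.1 b), all Clarke subgradients of $f$ at points $(x,w,t)$ have $x_i$-component $-1$. By Lemma 3.3 and compactness, $\partial s_k(\cdot,w)/\partial x_i\to-1$ uniformly on $[-1,1]^d$. This gives (ii).

Proposition 5.4 now gives the bound for all large $k$. Since the sequence $\{\mu_k\}$ was arbitrary, it holds for all small $\mu$. □

For fixed $t$, the function $f_w:=f(\cdot,w,t)$ is a ReLU network of size $O(d+L)$ in which $w$ is a vector of weights. By Lemma 5.1, $f_w$ is convex for $w\in\mathcal B\cup\mathcal E_t$. The bound persists if we ask for much less than gradient consistency, and only for these weights.

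**Corollary 5.6.** *Let $d$, $L$ and $t$ be as in Proposition 5.4. Consider algorithms with input $(x,w)$, where $w\in\mathcal B\cup\mathcal E_t$.*

*a) For each such $w$, let $s_w$ be a smoothing function for $f_w$. Suppose that every accumulation point of a sequence with $\|\nabla_xs_w(x^k,\mu_k)\|=O(\mu_k)$, $\mu_k\downarrow0$, is Clarke stationary for $f_w$. Then computing $s_w(x,\mu)$, or its gradient, costs more than $c_0dL$ for all small $\mu$.*

*b) For each such $w$, let $s_w$ be a single $C^1$ function. Suppose that, on $[-1,1]^d$, $|s_w-f_w|<\frac12$ and $\nabla s_w$ is within $\frac14$ of the convex hull of all gradients of $f_w$. Then computing $\nabla s_w(x)$ within $\frac14$ costs more than $c_0dL$. Both distances refer to the maximum norm.*

*Proof.* In both cases, (i) follows as in the previous proof. In a), take $\gamma_k=\mu_k$. Then (ii) holds by compactness, because $f_w$ has no Clarke stationary point for $w\in\mathcal E_t$. In b), take the constant sequence $s_k(x,w)=s_w(x)$ and $\gamma_k=\frac14$. Then $\partial s_w/\partial x_i\le-\frac34$ for $w\in\mathcal E_t$, which is (ii). □

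## 6 Final remarks

Theorems 4.2 and 5.5 determine the worst-case cost of gradient consistent smoothing for programs, up to a constant factor. In the model of Definition 3.4, no rule that replaces each instruction by a bounded number of operations is gradient consistent for all programs. Neither is any global transformation whose overhead is $o(n)$. The hypothesis of Corollary 5.6 a) is the conclusion of [6, Theorem 3.4], so the stationarity guarantee that motivates gradient consistency already has this price.

The lower bound places no restriction on how $s_f$ is defined. If exponentials or logarithms occur, the cost of approximating them is counted, and Corollary 5.6 b) applies without a passage to the limit. We do not treat machines that evaluate these functions, or the integer part, at unit cost. Randomized gradient estimates are not covered either.

Two questions remain open. First, the nesting depth of (11) grows with its length, and we do not know the optimal cost at a fixed depth. In particular, Theorem 5.5 makes no claim about compositions with a single layer of kinks. Second, the scales in Section 4 are far too small for floating-point arithmetic. That construction shows that the operation count $nN$ is sharp, but we do not know whether it can be attained with moderate precision.
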